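\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\gB}{g^{\mathrm B}}
\newcommand{\gM}{g^{\mathrm M}}
\newcommand{\uW}{\underline{W}}
\newcommand{\uJ}{\underline{J}}
\newcommand{\uv}{\underline{v}}
\newcommand{\prt}[1]{\left(#1\right)}
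\newcommand{\ang}[1]{\langle #1\rangle}

\title{The Minimax Regret of Reinforcement Learning\\ with the Entropic Risk Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regret minimization in episodic Markov decision processes under the entropic risk measure (EntRM), with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. For every risk parameter $\beta\neq0$ and every $K$, we show that the minimax regret is governed by the rate
\[
\frac{K}{|\beta|}\log\prt{1+\big(e^{|\beta|(H-1)/2}-1\big)\sqrt{\min\{1,SAH/K\}}}.
\]
Our upper and lower bounds agree up to a universal constant unless $K$ is within a polylogarithmic factor of $e^{|\beta|(H-1)}SAH$. In that window they agree up to one factor of $\log(SAHK)$.

For large $K$ the minimax regret is therefore $\Theta\big(\frac{e^{|\beta|(H-1)/2}-1}{|\beta|}\sqrt{SAHK}\big)$, with no logarithmic factor. This improves the bound of Liang and Luo by a factor of order at least $e^{|\beta|H/2}\sqrt{SH}$, and the later bound of Hu and Leung by a factor of order at least $e^{|\beta|H/2}\sqrt{H}$.

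In the risk-neutral limit we obtain expected regret $\mathcal{O}(\sqrt{H^3SAK}+H^2SA\log^2K)$. The second term is smaller by a factor of $SH$ than in the known bound with the same leading term.
\end{abstract}

\section{Introduction}
Risk-neutral reinforcement learning (RL) ranks policies by their mean return. Risk-sensitive RL (RSRL) ranks them by a risk measure, so that rare outcomes can receive more weight than their probability. The entropic risk measure (EntRM), used for sequential decisions since \citet{howard1972}, is a natural choice because it is compatible with dynamic programming.

The weight placed on rare outcomes makes learning expensive. \citet{liang2022} designed distributional algorithms, called \texttt{RODI}, with regret $\tilde{\mathcal O}\big(\frac{e^{|\beta|H}-1}{|\beta|}H\sqrt{S^2AK}\big)$. They also proved a lower bound of order $\frac{e^{\beta H/6}-1}{\beta}\sqrt{SAHK}$ for $\beta>0$ and large $K$. Later work reduced the polynomial factors. To our knowledge, however, all regret bounds for general MDPs still carry the factor $e^{|\beta|H}$.

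Lower-order terms and logarithms also matter more here than in the risk-neutral problem. A $\sqrt K$ bound becomes informative only when $K$ is exponential in $|\beta|H$. It says nothing about the long period before that, and afterwards a hidden power of $\log K$ is at least a hidden power of $|\beta|H$. We therefore ask:
\begin{center}
\textit{What is the minimax regret under EntRM, as a function of all of $\beta$, $H$, $S$, $A$ and $K$?}
\end{center}
We answer this up to a universal constant outside a polylogarithmic window of values of $K$, and up to one logarithm inside it.

\subsection{Related Work}
Regret bounds under EntRM begin with \citet{fei2020}. \citet{fei2021} removed a factor $e^{|\beta|H^2}$ by working with the exponential Bellman equation, and \citet{liang2022} reached the same rate by distributional optimism. The best worst-case bound we know is $\tilde{\mathcal O}\big(\frac{e^{|\beta|H}-1}{|\beta|}\sqrt{H^2SAK}\big)$, due to \citet{hu2023}. They quote the large-$K$ lower bound $\Omega\big(\frac{e^{|\beta|(H-1)/2}-1}{|\beta|}\sqrt{SAHK}\big)$, and their problem-dependent bound matches it up to logarithms on a subclass of MDPs.

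The corresponding exponential gap has been closed in two neighbouring problems. \citet{essakine2026} treat best-policy identification for small target error, using variance bounds for the exponential utility. \citet{bahrami2026} treat discounted MDPs with a generative model. Both results hold up to logarithmic factors, and both concern the final output rather than the regret incurred during learning.

In risk-neutral RL the lower bound is $\Omega(\sqrt{H^3SAK})$ \citep{domingues2021}. It was matched up to logarithms for large $K$ by \citet{azar2017}, and without a burn-in period by \citet{zhang2024}. \citet{zamir2026} removed the logarithms from the leading term and proved expected regret $\mathcal O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$.

We borrow several ideas from this literature. Monotone variance-dependent bonuses come from \citet{zhang2021}. The union bound over profiles of doubling batches comes from \citet{zhang2024}. Bonuses whose confidence level falls with the sample size originate in MOSS \citep{audibert2009}; \citet{zamir2026} made them variance-dependent and weighted the resulting under-optimism by occupancy. \citet{lee2025} also tolerate under-optimism, and use deviation bounds that are linear in the variance.

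\subsection{Contributions}
\noindent 1. We give an algorithm, \texttt{RODI-Var}, whose regret has the exponent $|\beta|(H-1)/2$ on every MDP and for both signs of $\beta$ (Theorem~\ref{thm:upper}). In expectation its leading term has no logarithm. The proof introduces two tools. One is a potential that bounds accumulated variance \emph{relative} to the exponential utility. The other is a random lower envelope of all value functions that the algorithm can produce.

\noindent 2. We prove a lower bound for both signs of $\beta$ and every $K$ (Theorem~\ref{thm:lower}). Together the two theorems identify the minimax rate (Corollary~\ref{cor:minimax}), including a regime in which the regret per episode falls only logarithmically with $K$.

\noindent 3. We improve the lower-order term of \citet{zamir2026} in the risk-neutral problem by a factor of $SH$ (Corollary~\ref{cor:neutral}).

\begin{table}[h]
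\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|}
\hline
Algorithm & Regret for large $K$\\ \hline
\texttt{RSVI2} \citep{fei2021}, \texttt{RODI} \citep{liang2022} & $\tilde{\mathcal O}\big(\frac{e^{|\beta|H}-1}{|\beta|}\sqrt{H^2S^2AK}\big)$\\ \hline
\citet{hu2023} & $\tilde{\mathcal O}\big(\frac{e^{|\beta|H}-1}{|\beta|}\sqrt{H^2SAK}\big)$\\ \hline
\texttt{RODI-Var} (in expectation) & $\mathcal O\big(\frac{e^{|\beta|(H-1)/2}-1}{|\beta|}\sqrt{HSAK}\big)$\\ \hline
lower bound & $\Omega\big(\frac{e^{|\beta|(H-1)/2}-1}{|\beta|}\sqrt{HSAK}\big)$\\ \hline
\end{tabular}
\caption{Worst-case regret under EntRM.}
\end{table}

\section{Preliminaries}
\subsection{Notations}
Let $[N]=\{1,\dots,N\}$, $[y]^+=\max\{y,0\}$ and $\spn(f)=\max f-\min f$. The letter $C$ denotes a universal constant, at least $1$, that may change between occurrences. For $\beta\ne0$ and $H\ge2$ we set
\[
b=|\beta|,\qquad D=SAH,\qquad \sigma=e^{b(H-1)/2}-1,\qquad \lambda=e^{b(H-1)}-1,\qquad \omega=\frac{\lambda}{1+\lambda}.
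\]
These quantities satisfy
\begin{equation}\label{eq:const}
1+\lambda=(1+\sigma)^2,\qquad \frac1\omega-\frac1\lambda=1,\qquad \omega\sqrt{1+\lambda}=\frac{\lambda}{\sqrt{1+\lambda}}\le2\sigma .
\end{equation}
For $t\ge0$, concavity gives $\log(1+ct)\le c\log(1+t)$ when $c\ge1$, and the reverse inequality when $0\le c\le1$. Appendix~\ref{app:not} lists the main symbols.

\subsection{Episodic MDP}
We use the model of \citet{liang2022}. Let $\cX=[H]\times\mathcal S\times\mathcal A$, so that $|\cX|=D$. Each $x=(h,s,a)$ has a known deterministic reward $r_x\in[0,1]$ and an unknown next-state distribution $P_x$. When $x$ and $h$ occur together, $h$ is the step of $x$. We write $P_xf$ and $\V_xf$ for the mean and variance of $f:\mathcal S\to\mathbb R$ under $P_x$.

A policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. Before episode $k$ the learner chooses a policy $\pi^k$, possibly at random. The initial state $s^k_1$ is arbitrary and may depend on the past. The learner then follows $\pi^k$ and visits $x^k_h=(h,s^k_h,a^k_h)$ for $h\in[H]$. We let $\mathcal F_k$ denote the history up to and including $s_1^k$.

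\subsection{Risk Measure}
The EntRM of a bounded random variable $X$ is $U_\beta(X)=\frac1\beta\log\E e^{\beta X}$. Let $V_h^\pi(s)$ be the EntRM of the return collected by $\pi$ from state $s$ at step $h$, and let $V_h^*=\max_\pi V_h^\pi$. The regret is
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)\le KH .
\]

\section{Normalized Exponential Dynamic Programming}
We rescale the exponential Bellman equation of \citet{fei2021} so that both signs of $\beta$ lead to a maximization over a range of length at most one. Define
\[
w_0=\frac{\operatorname{sign}(\beta)}{\omega},\qquad \rho_x=e^{\beta r_x-[\beta]^+}\in[e^{-b},1],\qquad W_h^\pi(s)=w_0\,e^{\beta V_h^\pi(s)-[\beta]^+(H+1-h)} .
\]
Then $W^\pi_h(s)$ is increasing in $V_h^\pi(s)$, and it equals $w_0$ times the expected product of the multipliers $\rho_x$ from step $h$ onward. Hence $W^\pi_{H+1}=w_0$ and
\[
W_h^\pi(s)=\rho_xJ^\pi(x)\ \text{ for } x=(h,s,\pi_h(s)),\qquad\text{where } J^\pi(x)=P_xW^\pi_{h+1}.
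\]
By backward induction, some policy $\pi^*$ is optimal at every step and state, and its functions satisfy $W_h^*(s)=\max_a\rho_{h,s,a}J^*(h,s,a)$. Moreover,
\begin{equation}\label{eq:ratio}
V_1^*(s)-V_1^\pi(s)=\frac1b\left|\log\frac{W_1^*(s)}{W_1^\pi(s)}\right|.
\end{equation}
The values $W_h^\pi$ lie in the interval $I_h=\{w_0y:e^{-b(H+1-h)}\le y\le1\}$. We have $I_{h+1}\subseteq I_h$ and $\rho_xI_{h+1}\subseteq I_h$. The interval $I_2$ has length one, and its elements satisfy $1/\lambda\le|y|\le1/\omega$.

Fix a policy $\pi$ and an initial state, and let $x_1,\dots,x_H$ be the resulting trajectory in the true MDP. The first triple $x_1$ is deterministic. For $f:\cX\to\mathbb R$ put
\[
\ang f=\E\sum_{h=1}^H\Gamma_hf(x_h),\qquad \Gamma_1=1,\qquad \Gamma_h=\rho_{x_2}\cdots\rho_{x_h}\le1 .
\]
If $f$ or $\pi$ is random, it is held fixed in this expectation.

\begin{lemma}[Relative variance bounds]\label{lem:var}
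Let $J:\cX\to\mathbb R$ satisfy $J(x)\in I_{h+1}$. Put $W_{H+1}=w_0$ and $W_h(s)=\rho_xJ(x)$ for $x=(h,s,\pi_h(s))$. Define
\[
u(x)=J(x)-P_xW_{h+1},\qquad v(x)=\V_xW_{h+1},\qquad \Delta_h=W_h-W_h^*,\qquad v^\Delta(x)=\V_x\Delta_{h+1}.
\]
Then
\begin{enumerate}
\item[(i)] $J(x_1)-J^\pi(x_1)=\ang u$;
\item[(ii)] $\ang v\le\omega|J(x_1)|+2\ang{|u|}$;
\item[(iii)] $\ang{v^\Delta}\le2\ang{|u|}+2\big(J^*(x_1)-J^\pi(x_1)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Iterate the identity $(J-J^\pi)(x_h)=u(x_h)+\E[\rho_{x_{h+1}}(J-J^\pi)(x_{h+1})\mid x_h]$, whose last term is absent for $h=H$.

(ii) On $I_2$ define $\psi(y)=\omega|y|-(|y|-1/\lambda)^2$. The sign of $y$ is constant on $I_2$, so $\psi$ is a quadratic with leading coefficient $-1$. It is $2$-Lipschitz there, and $\psi(w_0)=0$ by \eqref{eq:const}. Therefore
\[
v(x)=\psi(P_xW_{h+1})-P_x\psi(W_{h+1})\le\psi(J(x))+2|u(x)|-P_x\psi(W_{h+1}).
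\]
The ratio $\psi(y)/|y|$ decreases in $|y|$ on $I_2$. So for $h<H$ we have $\psi(W_{h+1}(s_{h+1}))\ge\rho_{x_{h+1}}\psi(J(x_{h+1}))$, while $\psi(W_{H+1})=0$. Evaluate the display at $x_h$, multiply by $\Gamma_h$, take expectations and sum over $h$. The terms in $\psi$ telescope to $\psi(J(x_1))\le\omega|J(x_1)|$.

(iii) Let $\mathrm{gap}(x)=W_h^*(s)-\rho_xJ^*(x)\ge0$ for $x=(h,s,a)$. Iterating as in (i) gives
\[
J^*(x_1)-J^\pi(x_1)=\E\sum_{h=2}^H\Gamma_{h-1}\,\mathrm{gap}(x_h).
\]
For $h\ge2$ we have $\Delta_h(s_h)=\rho_{x_h}P_{x_h}\Delta_{h+1}+\rho_{x_h}u(x_h)-\mathrm{gap}(x_h)$. Both $\Delta_h(s_h)$ and $\rho_{x_h}P_{x_h}\Delta_{h+1}$ lie in $[-1,1]$, and $\rho_{x_h}^2\le\rho_{x_h}$. Hence
\[
\Delta_h(s_h)^2-\rho_{x_h}(P_{x_h}\Delta_{h+1})^2\le2\rho_{x_h}|u(x_h)|+2\,\mathrm{gap}(x_h).
\]
Since $\Delta_{H+1}=0$,
\[
\ang{v^\Delta}=\E\sum_{h=1}^H\Gamma_h\big(\Delta_{h+1}(s_{h+1})^2-(P_{x_h}\Delta_{h+1})^2\big)\le\E\sum_{h=2}^H\Gamma_{h-1}\big(\Delta_h(s_h)^2-\rho_{x_h}(P_{x_h}\Delta_{h+1})^2\big).
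\]
The last three displays give (iii).
\end{proof}

Part (ii) is what halves the exponent. By \eqref{eq:ratio}, regret is a relative error in $W$, so errors cost most when $|W|$ is small. Part (ii) shows that the accumulated variance is then small in proportion.

\section{RODI-Var}
Fix $\delta\in(0,1)$ and set
\[
\mu=\tfrac1{200},\qquad L=\lfloor\log_2K\rfloor+1,\qquad \iota=\log(10DL/\delta).
\]
The transitions observed at $x$ are divided into disjoint batches. Batch $\ell\in[L]$ consists of observations $2^{\ell-1},\dots,2^\ell-1$. It has size $n_\ell=2^{\ell-1}$, and we write $\hat P_{x,\ell}f$ and $\hat\V_{x,\ell}f$ for its empirical mean and variance (both normalized by $n_\ell$). The optimism operator is
\[
\rO_{x,\ell}f=\hat P_{x,\ell}f+\phi_{n_\ell}\big(\hat\V_{x,\ell}f\big)+\frac{2\iota}{\mu n_\ell},\qquad \phi_n(v)=\min\{2\mu v,\ g_n(v)\}.
\]
We use two shapes $g_n$, one of Bernstein type and one of MOSS type. Each comes with a number $\alpha\le\mu$:
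\begin{align*}
\gB_n(v)&=2\sqrt{\iota v/n}, & \alpha&=\min\big\{\mu,\sqrt{(1+\lambda)D\iota/K}\big\};\\
\gM_n(v)&=\big(v/(\alpha^2n^3)\big)^{1/4}, & \alpha&=\min\big\{\mu,\sqrt{(1+\lambda)D/K}\big\}.
\end{align*}
In the first case $\alpha$ appears only in the analysis. In both cases $\phi_n$ is nondecreasing and concave with $\phi_n(0)=0$. It is thus subadditive, so
\begin{equation}\label{eq:phi}
\phi_n(v+v')\le\phi_n(v)+2\mu v',\qquad \phi_n(4v)\le4g_n(v)\qquad(v,v'\ge0).
\end{equation}

\begin{algorithm}[H]
\caption{\texttt{RODI-Var}}
\begin{algorithmic}[1]
\State Input: $K$, $\delta$ and a shape $g$. Set $N_x\gets0$ for all $x\in\cX$
\For{$k=1:K$}
\State $W^k_{H+1}\gets w_0$
\For{$h=H:1$}
\For{each $x=(h,s,a)$}
\State $\ell\gets\lfloor\log_2(N_x+1)\rfloor$
\State $J^k(x)\gets\max I_{h+1}$ if $\ell=0$, and $J^k(x)\gets\min\{\max I_{h+1},\ \rO_{x,\ell}W^k_{h+1}\}$ otherwise
\EndFor
\State $\pi^k_h(s)\gets\arg\max_a\rho_{h,s,a}J^k(h,s,a)$ and $W^k_h(s)\gets\max_a\rho_{h,s,a}J^k(h,s,a)$ for all $s$
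\EndFor
\State Receive $s_1^k$, follow $\pi^k$, record the transitions and increment each $N_{x^k_h}$
\EndFor
\end{algorithmic}
\end{algorithm}

\emph{Planning phase (Lines 3--10).} Each triple uses its latest complete batch. We call the index $\ell$ in Line 6 the \emph{level} of $x$, and the vector of all levels the \emph{profile}. The bonus is nonnegative, so $J^k(x)\in I_{h+1}$ by induction.

\emph{Interaction phase (Line 11).} The greedy policy is played for one episode. Over the whole run, a triple is visited at most once at level $0$ and at most $2n_\ell$ times at level $\ell\ge1$.

\subsection{Concentration over Profiles}
We realize the process by drawing in advance, for each $x$, an independent list of $2^L-1$ i.i.d.\ samples from $P_x$. The $i$th visit to $x$ reveals the $i$th sample. This leaves the law of the interaction unchanged and defines every batch, whether or not it is reached. For $\spn(f)\le1$ put
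\[
d_{x,\ell}(f)=(\hat P_{x,\ell}-P_x)f,\qquad Z_{x,\ell}(f)=n_\ell\Big[\max\big\{|d_{x,\ell}(f)|,\ |d_{x,\ell}((f-P_xf)^2)|\big\}-\mu\V_xf\Big]^+ .
\]
When $x,\ell,f$ are clear we write $n,d,Z$, together with $v=\V_xf$ and $\hat v=\hat\V_{x,\ell}f$.

\begin{lemma}[One batch]\label{lem:score}
Every $f$ with $\spn(f)\le1$ satisfies
\begin{equation}\label{eq:score}
|d|\le\mu v+Z/n,\qquad v/2-2Z/n\le\hat v\le2v+2Z/n .
\end{equation}
If $f$ is deterministic, then $\E e^{\mu Z}\le5$.
\end{lemma}
The proof is in Appendix~\ref{app:pf}. The functions $W^k_{h+1}$ are not independent of the samples at step $h$, because those samples influence the profile. The next lemma handles this dependence. It is an exponential-moment version of the profile argument of \citet{zhang2024}. Define
\[
Z^k_{x,\ell}=\max\Big\{Z_{x,\ell}(W^k_{h+1}),\ Z_{x,\ell}\big(\tfrac12(W^k_{h+1}-W^*_{h+1})\big)\Big\},\qquad \cZ=\sum_{x\in\cX}\sum_{\ell=1}^L\max_{k\in[K]}Z^k_{x,\ell}.
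\]
\begin{lemma}[All batches]\label{lem:chain}
We have $\E\cZ\le2DL\iota/\mu$ and $\bP(\cZ>3DL\iota/\mu)\le e^{-\iota}$.
\end{lemma}
\begin{proof}
For a fixed profile $\mathbf l\in\{0,\dots,L\}^{\cX}$, let $W^{\mathbf l}$ be the output of the planning phase run with these levels. Then $W^{\mathbf l}_{h+1}$ depends only on the lists at steps greater than $h$.

A \emph{chain} is a sequence of profiles from $(0,\dots,0)$ to $(L,\dots,L)$ in which one coordinate increases by one at each move. There are at most $D^{DL}$ chains, each with $DL+1$ members. For a fixed chain $\mathcal C$, define $\cZ(\mathcal C)$ like $\cZ$, with the maximum over $W^k$ replaced by the maximum over $W^{\mathbf l}$, $\mathbf l\in\mathcal C$. The realized profiles are coordinatewise nondecreasing in $k$, so they lie on one chain. Thus $\cZ\le\max_{\mathcal C}\cZ(\mathcal C)$.

Fix $\mathcal C$ and condition on the lists at steps greater than $h$. The summands of $\cZ(\mathcal C)$ at step $h$ are then independent, since they use disjoint batches. Each is a maximum over $2(DL+1)$ fixed functions, so by Lemma~\ref{lem:score} its exponential moment at $\mu$ is at most $10(DL+1)$. Integrating out steps $1,2,\dots,H$ in this order and summing over chains gives
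\[
\E e^{\mu\cZ}\le\big(10D(DL+1)\big)^{DL}\le e^{2DL\iota}.
\]
The two claims follow from Jensen's and Markov's inequalities.
\end{proof}

\subsection{Optimism up to a Relative Error}
The shape $\gM$ is too small to guarantee $W^k\ge W^*$. We show that the shortfall is small relative to the value itself.

\begin{proposition}[Optimism]\label{prop:opt}
There are an event $\cG$ of probability at least $1-0.7\delta$ and random variables $\theta(s)\in[0,\frac1{50}]$ such that, on $\cG$,
\[
W_1^*(s)-W_1^k(s)\le\theta(s)\,|W_1^k(s)|\qquad\text{for all }k,s,
\]
and, with $v^*(x)=\V_xW^*_{h+1}$,
\begin{equation}\label{eq:bern}
|d_{x,\ell}(W^*_{h+1})|\le\sqrt{2\iota v^*(x)/n_\ell}+\iota/n_\ell\qquad\text{for all }x,\ell.
\end{equation}
For $\gB$ one can take $\theta=0$. For $\gM$ one has $\E\theta(s)\le200\alpha\omega$ for every $s$.
\end{proposition}
Three lemmas prepare the proof.

\begin{lemma}[Monotonicity]\label{lem:mono}
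If $f\le f'$ and both have span at most one, then $\rO_{x,\ell}f\le\rO_{x,\ell}f'$.
\end{lemma}
\begin{proof}
We have $\hat\V f'-\hat\V f=\hat P\big[(f'-f)\big(f+f'-\hat P(f+f')\big)\big]\ge-2\hat P(f'-f)$. By \eqref{eq:phi}, $\phi_n(\hat\V f)\le\phi_n(\hat\V f')+4\mu\hat P(f'-f)$. The claim follows since $4\mu\le1$.
\end{proof}

\begin{lemma}[One-step shortfall]\label{lem:short}
If $\spn(f)\le1$ and $Z_{x,\ell}(f)\le\iota/\mu$, then
\[
P_xf-\rO_{x,\ell}f\le\min\Big\{\mu v,\ \big[|d|-g_n(v/2)-\iota/n\big]^+\Big\}\cdot\mathbb I\{g_n(v/2)<\mu v\}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:phi} and \eqref{eq:score}, $\phi_n(\hat v)\ge\phi_n(v/2)-4\mu Z/n\ge\phi_n(v/2)-\iota/(\mu n)$. Hence
\[
P_xf-\rO_{x,\ell}f\le|d|-\frac{\iota}{\mu n}-\min\{\mu v,\ g_n(v/2)\}.
\]
Also $|d|-\iota/(\mu n)\le\mu v$ by \eqref{eq:score}. So the right side is at most $0$ if $g_n(v/2)\ge\mu v$. Otherwise it is at most each term of the stated minimum.
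\end{proof}

For $\spn(f)\le1$ and $v=\V_xf$ define
\begin{align*}
\xi_x(f)&=\min\Big\{\mu v,\ \sum_{\ell:\,n_\ell v\ge1}\big[|d_{x,\ell}(f)|-g_{n_\ell}(v/2)\big]^+\Big\},\\
\zeta_{x,\ell}(f)&=n_\ell\big[|d_{x,\ell}(f)|+4g_{n_\ell}(v)-5\alpha v\big]^+ .
\end{align*}
The first will measure under-estimation, and the second the cost of exploration.

\begin{lemma}[Sums without logarithms]\label{lem:moss}
For the shape $\gM$ and a deterministic $f$ with $\spn(f)\le1$,
\[
\E\,\xi_x(f)\le50\alpha v,\qquad \E\sum_{\ell=1}^L\zeta_{x,\ell}(f)\le40/\alpha .
\]
Moreover, $\gM_n(v/2)<\mu v$ implies $nv\ge1$.
\end{lemma}
The proof is in Appendix~\ref{app:pf}.

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
\emph{The envelope.} Put $\uW_{H+1}=w_0$ and define, backward in $h$,
\[
\uJ(x)=P_x\uW_{h+1}-\xi(x),\qquad \uW_h(s)=\rho_x\uJ(x)\ \text{ for }x=(h,s,\pi^*_h(s)).
\]
Here $\xi(x)=0$ for $\gB$, and $\xi(x)=\xi_x(\uW_{h+1})$ for $\gM$. Write $\uv(x)=\V_x\uW_{h+1}$. If $\uW_{h+1}$ takes values in $I_{h+1}$, then
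\[
0\le\xi(x)\le\uv(x)\le P_x(\uW_{h+1}-\min I_{h+1})^2\le P_x\uW_{h+1}-\min I_{h+1}.
\]
So $\uJ(x)\in I_{h+1}$ for all $x$, by induction. The function $\uW_{h+1}$ is determined by the lists at steps greater than $h$ and does not involve the profile. It is therefore independent of the lists at step $h$.

\emph{The good event.} Let $\cG$ be the event that \eqref{eq:bern} holds and that $Z_{x,\ell}(\uW_{h+1})\le\iota/\mu$ for all $x,\ell$. For each pair $(x,\ell)$, the first condition fails with probability at most $2e^{-\iota}$ by Bernstein's inequality. The second fails with probability at most $5e^{-\iota}$ by Lemma~\ref{lem:score} and independence. Thus $\bP(\cG^c)\le7DLe^{-\iota}=0.7\delta$.

On $\cG$, Lemma~\ref{lem:short} gives $\rO_{x,\ell}\uW_{h+1}\ge\uJ(x)$ for every $\ell\in[L]$. For $\gB$ this uses $\uW=W^*$ and \eqref{eq:bern}. For $\gM$ it uses the last statement of Lemma~\ref{lem:moss}. Suppose $W^k_{h+1}\ge\uW_{h+1}$. Then Lemma~\ref{lem:mono} and $\uJ(x)\le\max I_{h+1}$ give $J^k(x)\ge\uJ(x)$, whatever the level of $x$. Hence $W^k_h\ge\uW_h$. By induction, $W_1^k\ge\uW_1$ for all $k$ on $\cG$. This settles the case $\gB$.

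\emph{The size of the shortfall for $\gM$.} Apply Lemma~\ref{lem:var} to $\uJ$, the policy $\pi^*$ and the initial state $s$. Part (i) gives $J^*(x_1)-\uJ(x_1)=\ang\xi$. Part (ii) then gives
\[
\ang{\uv}\le\omega|J^*(x_1)|+3\ang\xi\le\omega|J^*(x_1)|+3\mu\ang{\uv}.
\]
So $\ang{\uv}\le2\omega|J^*(x_1)|$ holds surely. Set $\theta(s)=2\ang\xi/|J^*(x_1)|$. Then $\theta(s)\le4\mu\omega\le\frac1{50}$.

Along $\pi^*$, the bracket is a linear combination with deterministic nonnegative coefficients. Conditioning on the later steps, Lemma~\ref{lem:moss} gives $\E\xi(x)\le50\alpha\E\uv(x)$ for each $x$. Therefore $\E\theta(s)\le200\alpha\omega$.

Finally, on $\cG$ we have $W_1^*(s)-W_1^k(s)\le W_1^*(s)-\uW_1(s)=\frac12\theta(s)|W_1^*(s)|$. If the left side is positive, this also implies $|W_1^*(s)|\le2|W_1^k(s)|$. The claim follows.
\end{proof}

\subsection{Regret Upper Bound of \texttt{RODI-Var}}
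\begin{theorem}[Regret upper bound]\label{thm:upper}
Let $\beta\ne0$, $H\ge2$ and $K\ge1$. The following hold for every MDP.
\begin{enumerate}
\item[(a)] With the shape $\gB$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg(K)\le\frac K{|\beta|}\log\prt{1+C\sigma\sqrt{\frac{SAH\iota}{K}}+C\lambda\frac{SAHL\iota}{K}}.
\]
\item[(b)] With the shape $\gM$ and $\delta=1/(KH)$, for every sequence of initial states fixed in advance,
\[
\E[\Reg(K)]\le\frac K{|\beta|}\log\prt{1+C\sigma\sqrt{\frac{SAH}{K}}+C\lambda\frac{SAH\log^2(SAHK)}{K}}+1 .
\]
\end{enumerate}
\end{theorem}
\begin{remark}
Part (a) allows adaptively chosen initial states. For every $K$ it implies
\[
\Reg(K)\le C\,\frac{e^{|\beta|(H-1)/2}-1}{|\beta|}\sqrt{SAHKL\iota},
\]
with no lower-order term; see the proof of Corollary~\ref{cor:minimax}. This is the direct counterpart of the main bound of \citet{liang2022}.
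\end{remark}
\begin{remark}
In part (b) the learner does not know the sequence of initial states. By conditioning, the bound also holds for i.i.d.\ initial states.
\end{remark}

\begin{proof}
\emph{Step 1: the residual.} Fix $k$. We use the notation of Lemma~\ref{lem:var} with $J=J^k$, $\pi=\pi^k$ and initial state $s_1^k$. Write $\zeta_{x,\ell}=\zeta_{x,\ell}(W^*_{h+1})$. If $x$ has level $0$ in episode $k$, put $\epsilon^k(x)=1$. If it has level $\ell\ge1$, put
\[
\epsilon^k(x)=\min\Big\{1,\ \frac{\zeta_{x,\ell}+3Z^k_{x,\ell}+2\iota/\mu}{n_\ell}\Big\}.
\]
We claim that
\begin{equation}\label{eq:res}
|u|\le10\alpha v+19\mu v^\Delta+\epsilon^k .
\end{equation}
Since $|u|\le1$, we may assume $\epsilon^k(x)<1$, so that $\ell\ge1$. Write $n=n_\ell$ and $Z=Z^k_{x,\ell}$. Truncation at $\max I_{h+1}$ does not increase the distance to $P_xW^k_{h+1}\in I_{h+1}$. Hence
\[
|u(x)|\le|d(W^*_{h+1})|+|d(\Delta_{h+1})|+\phi_n(\hat\V W^k_{h+1})+\frac{2\iota}{\mu n}.
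\]
Applying \eqref{eq:score} to $\Delta_{h+1}/2$ gives $|d(\Delta_{h+1})|\le\mu v^\Delta+2Z/n$. Applying it to $W^k_{h+1}$, and using $v\le2v^*+2v^\Delta$, gives $\hat\V W^k_{h+1}\le4v^*+4v^\Delta+2Z/n$. By \eqref{eq:phi},
\[
\phi_n(\hat\V W^k_{h+1})\le4g_n(v^*)+8\mu v^\Delta+Z/n .
\]
Together with the definition of $\zeta_{x,\ell}$, these bounds yield $|u|\le5\alpha v^*+9\mu v^\Delta+\epsilon^k$. Now \eqref{eq:res} follows from $v^*\le2v+2v^\Delta$ and $\alpha\le\mu$.

\emph{Step 2: one episode.} Work on $\cG$, and set
\[
\cE_k=\ang{\epsilon^k},\quad B=\ang{|u|},\quad y=|J^k(x_1)|,\quad \theta=\theta(s_1^k),\quad \bar J=\frac{W_1^*(s_1^k)}{\rho_{x_1}},\quad R=\bar J-J^{\pi}(x_1).
\]
We have $\bar J\ge J^*(x_1)\ge J^\pi(x_1)$, and Proposition~\ref{prop:opt} gives $\bar J\le J^k(x_1)+\theta y$. By Lemma~\ref{lem:var}(i),
\[
J^*(x_1)-J^\pi(x_1)\le R\le B+\theta y.
\]
Take the bracket of \eqref{eq:res} and apply parts (ii) and (iii) of Lemma~\ref{lem:var}:
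\[
B\le10\alpha(\omega y+2B)+38\mu(2B+\theta y)+\cE_k\le96\mu B+(10\alpha\omega+38\mu\theta)y+\cE_k .
\]
Since $96\mu<\frac12$, we obtain $B\le(20\alpha\omega+\theta)y+2\cE_k$. Therefore
\begin{equation}\label{eq:BR}
\max\{B,R\}\le\gamma y+2\cE_k,\qquad\text{where }\gamma=20\alpha\omega+2\theta\le\tfrac12 .
\end{equation}
By \eqref{eq:ratio}, the regret of the episode is $\frac1b\log(1+R/y_0)$ with $y_0=\min\{|\bar J|,|J^\pi(x_1)|\}$.

If $\beta>0$, then $y_0=J^\pi(x_1)\ge1/\lambda$. Also $y\le y_0+B\le y_0+y/2+2\cE_k$, so $y\le2y_0+4\cE_k$. Then \eqref{eq:BR} gives $R\le2\gamma y_0+4\cE_k$.

If $\beta<0$, then $\bar J\le-(1-\theta)y$, so $y_0=|\bar J|\ge y/2\ge1/(2\lambda)$.

In both cases $R/y_0\le2\gamma+4\lambda\cE_k$. Summing over $k$ and using concavity of the logarithm, we find that on $\cG$
\begin{equation}\label{eq:master}
\Reg(K)\le\frac Kb\log\prt{1+40\alpha\omega+\frac4K\sum_{k=1}^K\theta(s_1^k)+\frac{4\lambda}K\sum_{k=1}^K\cE_k}.
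\end{equation}

\emph{Step 3: counting visits.} Let $Y_k=\sum_h\epsilon^k(x_h^k)\in[0,H]$. The function $\epsilon^k$ involves only batches that are already observed, so it is $\mathcal F_k$-measurable. As $\Gamma_h\le1$, we have $\cE_k\le\E[Y_k\mid\mathcal F_k]$. The bound on the number of visits at each level gives
\begin{equation}\label{eq:count}
\sum_{k=1}^KY_k\le D+2\sum_{x,\ell}\zeta_{x,\ell}+6\cZ+\frac{4DL\iota}\mu .
\end{equation}

\emph{Step 4: proof of (b).} By \eqref{eq:count} and Lemmas~\ref{lem:chain} and~\ref{lem:moss}, $\E\sum_k\cE_k\le80D/\alpha+17DL\iota/\mu$. The initial states are fixed, so $\E\theta(s_1^k)\le200\alpha\omega$. The right side of \eqref{eq:master} is always nonnegative, and the event $\cG^c$ contributes at most $KH\delta=1$ to the expected regret. By Jensen's inequality,
\[
\E[\Reg(K)]\le\frac Kb\log\prt{1+840\alpha\omega+\frac{320\lambda D}{\alpha K}+\frac{68\lambda DL\iota}{\mu K}}+1 .
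\]
The choice of $\alpha$ and \eqref{eq:const} give
\begin{equation}\label{eq:tune}
\alpha\omega\le2\sigma\sqrt{D/K},\qquad \frac{\lambda D}{\alpha K}\le2\sigma\sqrt{D/K}+\frac{\lambda D}{\mu K}.
\end{equation}
Since $L\iota\le C\log^2(DK)$ for $\delta=1/(KH)$, part (b) follows.

\emph{Step 5: proof of (a).} Here $\theta=0$. On $\cG$, inequality \eqref{eq:bern} gives
\[
\zeta_{x,\ell}\le\iota+5n_\ell\big[\gB_{n_\ell}(v^*)-\alpha v^*\big]^+ .
\]
The last term is at most $10\sqrt{\iota n_\ell v^*}$, and it vanishes unless $\sqrt{n_\ell v^*}<2\sqrt\iota/\alpha$. Summing the geometric series yields $\sum_\ell\zeta_{x,\ell}\le L\iota+70\iota/\alpha$.

Next, $e^{-t}\le1-t/2$ on $[0,1]$. Hence $\exp\big(\sum_{j\le k}(\cE_j/2-Y_j)/H\big)$ is a supermartingale that starts at $1$. So $\sum_k\cE_k\le2\sum_kY_k+2H\iota$ with probability at least $1-e^{-\iota}$.

Combine these bounds with \eqref{eq:count} and Lemma~\ref{lem:chain}. With probability at least $1-0.7\delta-2e^{-\iota}\ge1-\delta$, the event $\cG$ holds and $\sum_k\cE_k\le CD\iota(L+1/\alpha)$. For the present $\alpha$, the inequalities \eqref{eq:tune} hold with $D\iota$ in place of $D$. Substituting in \eqref{eq:master} proves (a).
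\end{proof}

\section{Regret Lower Bound}
\citet{liang2022} adapt the instances of \citet{domingues2021}, in which the learner searches for one favourable exit among order $SAH$ candidates. In that construction the steps spent on searching earn no reward, which reduces the exponent. We instead place the search behind a rare first transition, and let the rewards on the two sides of that transition differ during the search as well.

\begin{assumption}\label{asp}
$S\ge4$, $A\ge2$ and $H\ge3$.
\end{assumption}
Define the rate
\[
\fR=\frac K{|\beta|}\log\prt{1+\sigma\sqrt{\min\{1,SAH/K\}}}.
\]
\begin{theorem}[Lower bound for all $K$]\label{thm:lower}
Let Assumption~\ref{asp} hold, and let $\beta\neq0$ and $K\ge1$. For every algorithm there are an MDP and a fixed sequence of initial states such that $\E[\Reg(K)]\ge\fR/700$. If $H\ge2\lceil\log_A(S-3)\rceil+3$, the sequence can be taken constant.
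\end{theorem}
\begin{remark}
For $K\ge e^{|\beta|(H-1)}SAH$ this is the order quoted by \citet{hu2023}. The new part is the range of smaller $K$. In that range the proof uses the fact that each $\pi^k$ is a deterministic policy, although it may be selected at random.
\end{remark}

\begin{proof}
\emph{The instances.} There are three absorbing states $s_o,s_g,s_b$. The other $S-3$ states form $G$ groups of size $\bar S$. The states of a group are labelled $0,\dots,\bar S-1$, and state $0$ is its root. Actions are labelled $0,\dots,A-1$.

For the first claim take $G=S-3$, $\bar S=1$ and $H_0=0$. For the second take $G=1$, $\bar S=S-3$ and $H_0=\lceil\log_A\bar S\rceil$. In both cases $H\ge2H_0+3$. Put
\[
M=H-1,\qquad H_1=\lfloor(M-H_0)/2\rfloor,\qquad H_2=M-H_0-H_1 .
\]
Then $H_2\ge H_1\ge M/4\ge H/6$. Given $p,\kappa\in(0,1]$, an episode starts at a root and proceeds as follows.
\begin{itemize}
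\item At step $1$, every action keeps the agent at the root with probability $p$ and leads to $s_o$ otherwise.
\item During the next $H_0$ steps, action $a$ leads from label $s$ to label $(As+a)\bmod\bar S$ in the same group. Every label can be reached.
\item During the next $H_1$ steps, action $0$ stays in place and every other action is an \emph{exit}. At the last of these steps action $0$ is an exit too.
\item An exit leads to $s_g$ with probability $(1-\kappa)/2$ and to $s_b$ otherwise. In each group $j$, one special exit $i^*_j$ leads to $s_g$ with probability $(1+\kappa)/2$.
\end{itemize}
Transitions that cannot be reached are fixed arbitrarily. Counted as step--state--action triples, a group has $m=\bar S((A-1)H_1+1)\ge2$ exits, and $Gm\ge D/48$. Each policy prescribes exactly one exit in each group.

All rewards at step $1$ are zero. If $\beta>0$, later rewards equal $1$, except that they are $0$ at $s_o$, and $0$ at $s_b$ during the last $H_2$ steps. If $\beta<0$, later rewards equal $0$, except that they are $1$ at $s_o$, and $1$ at $s_g$ during the last $H_2$ steps. Episodes that end in $(s_o,s_g,s_b)$ thus have returns $(0,M,M-H_2)$ if $\beta>0$, and $(M,H_2,0)$ if $\beta<0$.

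\emph{The cost of a wrong exit.} Let $\Lambda=e^{bM}=1+\lambda$ and
\[
q_\pm=1-p+p\Lambda\prt{\frac{1\pm\kappa}2+\frac{1\mp\kappa}2e^{-bH_2}}.
\]
If $\beta>0$, the expectation of $e^{\beta\cdot\mathrm{return}}$ is $q_+$ for the special exit and $q_-$ for the others. If $\beta<0$, these values are $q_-/\Lambda$ and $q_+/\Lambda$. In both cases, prescribing a wrong exit in the starting group costs $\varepsilon=\frac1b\log(q_+/q_-)$. Put $z=\min\{1,Gm/K\}$.

\emph{Case 1: $\Lambda z\le1$.} Take $p=1/\Lambda$ and $\kappa=\sqrt{\Lambda z}/6$. Then $q_-\le2$ and
\[
q_+-q_-=\kappa(1-e^{-bH_2})\ge\frac\kappa2(1-e^{-bM/2})=\frac{\sigma\sqrt z}{12}.
\]

\emph{Case 2: $\Lambda z>1$.} Take $p=z/4$ and $\kappa=1$. The function $t\mapsto\log(1-p+pe^{bt})$ is convex and vanishes at $0$, so $\log q_-\le(1-H_2/M)\log q_+$. Hence $b\varepsilon\ge\frac14\log(1+\lambda z/4)$. Moreover $\lambda z\ge\sigma\sqrt\Lambda\,z\ge\sigma\sqrt z$.

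In both cases,
\begin{equation}\label{eq:gap}
\varepsilon\ge\frac1{24b}\log(1+\sigma\sqrt z).
\end{equation}

\emph{The special exit is hard to find.} Draw the special exits uniformly and independently, and draw the initial states i.i.d.\ uniformly among the roots. Fix a group $j$ and the special exits of the other groups. Let $\bP_i$ be the law of the whole interaction when $i_j^*=i$, and let $\bP_0$ be its law when group $j$ has no special exit. Let $N_i$ count the episodes in which exit $i$ of group $j$ is actually used. Then $\sum_{i=1}^m\E_0N_i=pK/G$.

In Case 1, the chain rule for relative entropy gives
\[
\mathrm{KL}(\bP_0,\bP_i)=\E_0N_i\cdot\kappa\log\frac{1+\kappa}{1-\kappa}\le4\kappa^2\,\E_0N_i .
\]
By the inequalities of Pinsker and Jensen, $\frac1m\sum_i\mathrm{TV}(\bP_0,\bP_i)\le\sqrt{2\kappa^2pK/(Gm)}\le\sqrt2/6<\frac14$.

In Case 2, the measures $\bP_0$ and $\bP_i$ coincide on $\{N_i=0\}$, so $\mathrm{TV}(\bP_0,\bP_i)\le\E_0N_i$. The average over $i$ is at most $pK/(Gm)\le\frac14$.

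Let $i^k_j$ be the exit that $\pi^k$ prescribes in group $j$. In either case,
\[
\frac1m\sum_{i=1}^m\bP_i(i^k_j=i)\le\frac1m+\frac14\le\frac34 .
\]
The starting group of episode $k$ is independent of $\pi^k$ and of the special exits. So the regret, averaged over instances and initial states, is at least $K\varepsilon/4$. Some instance and some fixed sequence of initial states attain this value or more. The theorem follows from \eqref{eq:gap} and $\sqrt z\ge\frac17\sqrt{\min\{1,D/K\}}$, since $4\cdot24\cdot7<700$.
\end{proof}

\section{Discussion}
\subsection{The Minimax Rate}
Let $\fR^*$ be the minimax expected regret, with the worst case taken over MDPs and fixed sequences of initial states. Put $K_0=e^{|\beta|(H-1)}SAH$ and $\tau=\log(SAHK)$.

\begin{corollary}[Minimax regret]\label{cor:minimax}
Under Assumption~\ref{asp}, for all $\beta\neq0$ and $K\ge1$,
\[
\fR/700\le\fR^*\le C\tau\,\fR .
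\]
If $K\ge K_0\tau^4$ or $K\le\max\{SAH,\ K_0/\tau^2\}$, then $\fR^*\le C\,\fR$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $K\le D$, then $KH\le3\fR$. Now let $z=D/K<1$ and $t=\sigma\sqrt z$. Concavity gives $\fR\ge K\sqrt z\,(H-1)/2\ge1$, which absorbs the additive $1$ in Theorem~\ref{thm:upper}(b). It remains to compare $\log(1+Ct+C\lambda z\tau^2)$ with $\log(1+t)$.

If $K\ge K_0\tau^4$, then \eqref{eq:const} gives $\lambda z\tau^2\le2t\tau^2\sqrt{(1+\lambda)z}\le2t$.

If $K\le K_0/\tau^2$, then $\tau^2\le(1+\lambda)z\le(1+t)^2$. Also $\lambda z\le t^2+2t$, so $\lambda z\tau^2\le(1+t)^4-1$. In both cases the logarithm is at most $C\log(1+t)$.

For general $K$, either $\tau\sqrt z>1$, and then $KH\le C\tau\fR$, or $\tau\sqrt z\le1$, and then $\lambda z\tau^2\le(\tau t)^2+2\tau t$. In the second case the logarithm is at most $C\tau\log(1+t)$. The same argument with $\sqrt{L\iota}$ in place of $\tau$ turns Theorem~\ref{thm:upper}(a) into $\Reg(K)\le C\sqrt{L\iota}\,\fR\le C\frac\sigma b\sqrt{DKL\iota}$.
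\end{proof}

The rate $\fR$ has three regimes:
\[
\fR\asymp\begin{cases}
KH, & K\le SAH,\\[2pt]
\dfrac K{|\beta|}\log\dfrac{K_0}K, & SAH\le K\le K_0/4,\\[8pt]
\dfrac{e^{|\beta|(H-1)/2}-1}{|\beta|}\sqrt{SAHK}, & K\ge\max\{SAH,\ K_0/4\}.
\end{cases}
\]
The middle regime has no risk-neutral counterpart. In it, doubling $K$ lowers $\fR/K$ only by an amount of order $1/|\beta|$.

\subsection{Comparison in the Risk-neutral Limit}
\begin{corollary}[Risk-neutral regret]\label{cor:neutral}
For $H\ge2$ there is an algorithm whose expected risk-neutral regret, on every MDP and every fixed sequence of initial states, is at most
\[
C\big(\sqrt{H^3SAK}+H^2SA\log^2K\big).
\]
\end{corollary}
\begin{proof}
If $K\le SAH$, then $KH\le\sqrt{H^3SAK}$. Otherwise run the algorithm of Theorem~\ref{thm:upper}(b) with $\beta=1/(KH^2)$. For $X\in[0,H]$, Jensen's inequality and Hoeffding's lemma give $0\le U_\beta(X)-\E X\le\beta H^2/8$. So the risk-neutral regret exceeds the entropic regret by at most $1/8$. Now use $\log(1+y)\le y$, $\sigma/\beta\le H$, $\lambda/\beta\le2H$ and $\log(SAHK)\le2\log K$.
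\end{proof}
The leading term dominates once $K\ge SAH\log^4K$. The bound of \citet{zamir2026} requires $K\ge S^3AH^3\log^4K$ for this.

\subsection{Distributional Perspective}
Each element of $I_h$, $h\in[H]$, is the normalized utility of exactly one distribution on $\{0,H+1-h\}$. Under this identification, Line 7 mixes two-point distributions and moves mass to the upper atom. Multiplication by $\rho_x$ then shifts the result by the reward and projects it without changing its EntRM. This is the optimism-then-projection scheme \texttt{RODI-OTP} of \citet{liang2022}. \texttt{RODI-Var} differs from it in using doubling batches and in moving an amount of mass that depends on the empirical variance. A planning phase still takes $\mathcal O(HS^2A)$ operations.

\section{Closing Remarks}
We have closed the exponential and polynomial gaps in the worst-case regret under EntRM, for risk-averse and risk-seeking learners. Outside a polylogarithmic window around $K_0$, the minimax regret is now known up to a constant factor.

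Three points remain. Inside that window our bounds can differ by a factor $\log(SAHK)$. The bound without logarithms assumes that initial states do not adapt to the learner; for adaptive initial states we prove only Theorem~\ref{thm:upper}(a). Finally, our constants were chosen to keep the proofs short, and we make no claim about empirical performance.

\appendix
\section{Table of Notation}\label{app:not}
\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$b$, $D$ & $|\beta|$ and $SAH$\\
$\sigma$, $\lambda$, $\omega$ & $e^{b(H-1)/2}-1$, \ $e^{b(H-1)}-1$, \ $\lambda/(1+\lambda)$\\
$\rho_x$, $\Gamma_h$ & reward multiplier, and its product over steps $2,\dots,h$\\
$W_h$, $J$, $I_h$ & normalized utility, continuation utility, range of $W_h$\\
$\ang f$ & expected $\Gamma$-weighted sum of $f$ along a trajectory\\
$\mu$, $L$, $\iota$ & $1/200$, number of batches, $\log(10DL/\delta)$\\
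$g_n$, $\phi_n$, $\alpha$ & bonus shape, capped shape, tuning parameter\\
$d_{x,\ell}$, $Z_{x,\ell}$ & deviation of a batch, and its scaled excess over $\mu v$\\
$\uW$, $\theta$ & lower envelope, relative under-estimation\\
$\xi$, $\zeta$ & one-step shortfall, exploration cost of a batch\\ \hline
\end{tabular}
\end{center}

\section{Missing Proofs}\label{app:pf}
\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $F=(f-P_xf)^2$, which takes values in $[0,1]$. The bound on $|d|$ holds by the definition of $Z$. Also $\hat v-v=d(F)-d(f)^2$ and $|d(f)|\le1$. Hence $|\hat v-v|\le2\mu v+2Z/n$, which gives \eqref{eq:score}.

Now let $f$ be deterministic and $s'\sim P_x$. Let $Y$ be any of the four variables $\pm(f(s')-P_xf)$ and $\pm(F(s')-P_xF)$. Then $\E Y=0$ and $|Y|\le1$. Moreover $\E Y^2\le v$, because $\V_xF\le P_xF^2\le P_xF=v$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E e^{\mu Y}\le e^{\mu^2v}$. The mean $\bar Y$ of $n$ independent copies therefore satisfies $\E e^{\mu n(\bar Y-\mu v)}\le1$. Finally, $e^{\mu Z}$ is at most $1$ plus the sum of these four exponentials.
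\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moss}]
If $v=0$, all deviations vanish almost surely and the claims are immediate. Let $v>0$. The inequality $\gM_n(v/2)<\mu v$ is equivalent to $(nv)^3>1/(2\alpha^2\mu^4)$, which implies $nv\ge1$.

For a batch of size $n$ put $t=\alpha^2nv$. Then
\[
g_n(v)=\alpha v\,t^{-3/4},\qquad \E|d|\le\sqrt{v/n}=\alpha v\,t^{-1/2},\qquad n\alpha v=t/\alpha .
\]
If $nv\ge1$, we also have
\[
\E d^4\le\frac v{n^3}+\frac{3v^2}{n^2}\le\frac{4(\alpha v)^4}{t^2}.
\]
The values of $t$ double from one batch to the next. Summing over batches,
\[
\sum_{t\le1}t^{1/4}\le6.3,\qquad \sum_{t>1}t^{-1/2}\le3.5,\qquad \sum_{t>1}t^{-1}\le2 .
\]
We use the inequality $[y-c]^+\le y^4/c^3$, valid for $y\ge0$ and $c>0$.

Consider a summand of $\xi_x(f)$, so that $nv\ge1$. If $t\le1$, its expectation is at most $\E d^4/g_n(v/2)^3\le7\alpha v\,t^{1/4}$. If $t>1$, it is at most $\E|d|\le\alpha v\,t^{-1/2}$. The total is at most $(7\cdot6.3+3.5)\alpha v\le50\alpha v$.

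Now consider $\zeta_{x,\ell}(f)$. If $t\le1$, its expectation is at most $n\E|d|+4ng_n(v)\le5t^{1/4}/\alpha$. If $t>1$, then $g_n(v)\le\alpha v$ and $nv\ge1$. The expectation is then at most $n\E[|d|-\alpha v]^+\le n\E d^4/(\alpha v)^3\le4/(\alpha t)$. The total is at most $(5\cdot6.3+8)/\alpha\le40/\alpha$.
\end{proof}

\end{document}
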